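# Asynchronous policy iteration for the optimal stopping of a Markov chain and for stopping games, with an application to simulation

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Van Hee proved that Howard's method converges for the undiscounted stopping of a countable Markov chain, provided that an optimal stopping time exists and some iterate obeys a lower bound. In his theorem each rule is evaluated exactly and all states are improved together.

We keep his integrability conditions and his existence assumption, and prove convergence for a much larger class of methods. States may be updated in any order, with damping, unbounded delays and incomplete evaluations, as long as each state receives an infinite total step size and old information is eventually discarded. An opponent who can also stop may be improved at the same time. The initial function must lie between minus a potential and the one-player value, and the opponent's payoff must obey the same lower bound. For one player with a finite value, the existence of an optimal stopping time is also necessary for all these methods to converge.

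As an application we prove that Monte Carlo policy iteration converges almost surely for every adaptive choice of starting states that samples each state infinitely often. This is shown for three classes of problems. They include all bounded discounted stopping games and, with truncated episodes, van Hee's random walks.

## 1. Introduction

Let $X_0,X_1,\dots$ be the coordinate process of a Markov chain on a countable set $S$, with transition matrix $P$ and laws $\mathbb P_i$. Stopping times refer to the natural filtration and may be infinite. For a function $g$ on $S$ we put
$$g(X_T):=0\ \text{ on }\{T=\infty\},\qquad \Sigma_Tg:=\sum_{k<T}g(X_k),\qquad Gg:=\sum_{k\ge0}P^kg .$$
The symbol $\mathbb E$ without an index denotes the function $i\mapsto\mathbb E_i$. Limits and inequalities between functions are pointwise. For $Z\subset S$, let $T_Z$ be the first time $k\ge0$ with $X_k\in Z$, and $T'_Z$ the first such time $k\ge1$.

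A function $g$ is a *charge* if $G|g|<\infty$. A *potential* is a finite function $p\ge0$ with $Pp\le p$ and $P^mp\to0$. A potential satisfies $\mathbb E\,p(X_T)\le p$ for every $T$. If $g$ is a charge, then $G|g|$ is a potential.

Real functions $r$ and $c$ give the reward for stopping and the cost of a transition. The following two conditions, taken from [7], are in force throughout.

**Condition A.** $\mathbb E|r(X_T)|<\infty$ for every stopping time $T$.

**Condition B.** $c$ is a charge, or else $r\ge0$ and $c\ge0$.

The value of the stopping problem is $V:=\sup_T\mathbb E[r(X_T)-\Sigma_Tc]$. Put $\Gamma:=\{V=r\}$ and $\gamma:=T_\Gamma$. The next assumption is used only where it is named.

**Assumption C.** Some stopping time attains $V$ in all states.

We use two classical facts (see [7], properties 1.1 and 1.3).

1.1. $V=\max\{r,\,PV-c\}$.

1.2. Under C, $V=\mathbb E[r(X_\gamma)-\Sigma_\gamma c]$.

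As in Dynkin [6], we admit an opponent, who may end the process in state $i$ by paying $s(i)$, where $r\le s\le+\infty$. A stopping time $U$ is *admissible* for him if $\mathbb E\,s^+(X_U)<\infty$. For such $U$ the expected payment
$$J(T,U):=\mathbb E\big[r(X_T)1_{\{T\le U\}}+s(X_U)1_{\{U<T\}}-\Sigma_{T\wedge U}\,c\big]$$
exists in $[-\infty,\infty)$, and its terminal part is integrable. The game has *value* $v$ and *saddle point* $(\tau,\sigma)$ if $\sigma$ is admissible and
$$J(T,\sigma)\le v\le J(\tau,U)\quad\text{for all $T$ and all admissible $U$.}$$
Ordinary stopping is the case $s\equiv\infty$. Then only $U=\infty$ is admissible, and $v=V$.

The theorem we improve is the following ([7], theorem 2).

1.3. Let $s\equiv\infty$ and assume C. Let $v_0\ge r,\ v_1,v_2,\dots$ be the returns of the rules produced by Howard's method [8]. If $v_{n_0}\ge-Gc$ or $v_{n_0}\ge0$ for some $n_0$, then $v_n\to V$.

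Monotone iterations with exact evaluation were later studied by Irle [9], by Miclo and Villeneuve [12] in continuous time, and by Christensen, Irle and Lemburg [5] with several steps of look-ahead. Undiscounted stopping in spaces of bounded functions is treated in [13]. For stopping games with finitely many states there are nested methods, which solve one player's problem completely before the other player is improved (see [4] and [10]).

For general decision processes the freedom that we shall allow destroys convergence, even with discounting and finitely many states. Asynchronous policy iteration can cycle if the start is not monotone [21]; the remedy in [3] changes the evaluation step. Simultaneous improvement of two players [14] can cycle [18]. Monte Carlo policy iteration [15] can fail when states are sampled with unequal frequencies ([2], example 5.12). It is known to converge in finite models under uniform sampling (see [16] and [11]), or when optimal play never revisits a state [19]. For discounted stopping, simulation with one-step updates is analysed in [17].

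Theorems 2 and 3 show that, under their hypotheses, these failures do not occur in stopping problems. We know of no earlier result of this kind for arbitrary update frequencies on countable, undiscounted chains. The proofs compare the upper and lower limits of the iterates, a device familiar from [1]. They give no rate of convergence.

## 2. Some preparations

For real functions $x$ and $y$ on $S$, with $P|x|<\infty$, write

2.1. $\quad Kx:=Px-c,\qquad [y]:=\min\{s,\max\{r,y\}\},\qquad D_y:=\{r<y<s\}.$

Note that $\min\{s,y\}\le[y]\le\max\{r,y\}$ and $[y]\ge r$.

We regard $y$ as an estimate of the return from going on. The *rule of* $y$ goes on in $D_y$ and stops elsewhere, with payment $[y]$. Put $T_y:=T_{S\setminus D_y}$ and $T'_y:=T'_{S\setminus D_y}$. The return of this rule is
$$v_y:=\mathbb E\big[[y](X_{T_y})-\Sigma_{T_y}c\big].$$

Following an idea of Wessels [20], an evaluation may be broken off at a stopping time $H$. A second estimate $q$ is then substituted for the remaining return. Define the *stored value* $x$ by $x:=q$ on $D_y$ and $x:=[y]$ elsewhere, and put

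2.2. $\quad u^H:=\mathbb E\big[x(X_{T_y\wedge H})-\Sigma_{T_y\wedge H}\,c\big],\qquad \underline u:=\inf_Hu^H,\qquad \overline u:=\sup_Hu^H .$

Thus $u^0=x$ and $u^\infty=v_y$.

**Lemma 1.** Suppose that the expectations in 2.2 converge absolutely and that $|u^H|\le W$ for all $H$, where $W$ and $PW$ are finite. Then

2.3. $\quad\begin{cases}\underline u=\overline u=[y]&\text{outside }D_y,\\ \min\{q,K\underline u\}\le\underline u\le\overline u\le\max\{q,K\overline u\}&\text{on }D_y.\end{cases}$

**Proof.** Outside $D_y$ we have $T_y=0$. Let $i\in D_y$. On $\{X_0=i\}$ either $H=0$ identically or $H\ge1$ identically. In the first case $u^H(i)=q(i)$. In the second case $H'(\omega):=H(i,\omega)-1$ is a stopping time, and the Markov property gives $u^H(i)=Ku^{H'}(i)$. This number lies between $K\underline u(i)$ and $K\overline u(i)$. □

**Lemma 2.** Assume C and let $w:=\mathbb E\big[|r(X_\gamma)|+\Sigma_\gamma|c|\big]$. Then

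1) $|V|\le w$, and $\mathbb E\,w(X_T)<\infty$ for every $T$; in particular $w$ and $Pw$ are finite;

2) $\mathbb E[w(X_m);\gamma>m]\to0$;

3) if $r\ge0$ and $c$ is a charge, then $r(X_m)\to0$ almost surely on $\{\gamma=\infty\}$.

**Proof.** By 1.2, $|V|\le w$. Let $e:=\mathbb E|r(X_\gamma)|$. Condition A, applied to the first visit to $\Gamma$ at or after $T$, gives $\mathbb E\,e(X_T)<\infty$. If $c$ is a charge, then $w\le e+G|c|$. If $r,c\ge0$, then $0\le V=e-\mathbb E\,\Sigma_\gamma c$, so $w\le2e$. This proves 1.

By the Markov property the expression in 2 equals
$$\mathbb E\Big[|r(X_\gamma)|+\sum_{m\le k<\gamma}|c(X_k)|\,;\ \gamma>m\Big].$$
It tends to $0$ by dominated convergence, since $r(X_\gamma)=0$ on $\{\gamma=\infty\}$.

In case 3 put $f:=V+Gc^+$. Then $0\le r\le f$, and $Pf\le f$ by 1.1. Hence $f(X_m)$ converges almost surely. By 2, $\mathbb E[f(X_m);\gamma>m]\to0$, so Fatou's lemma shows that the limit vanishes on $\{\gamma=\infty\}$. □

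The iteration will start from a function $\varphi$. We consider two hypotheses, in each of which $p$ is some potential.

**(I)** C holds, $\ -p\le\varphi\le V$ and $s\ge-p$.

**(II)** $c$ is a charge, $\ |r|\le p$ and $|\varphi|\le p$.

Hypothesis (II) covers every discounted problem with bounded $r,c,\varphi$. Indeed, a discount factor $\beta<1$ is modelled by an extra absorbing state, with $r=c=\varphi=0$, which is entered with probability $1-\beta$ at each step. The indicator of the other states is then a potential.

Under (I) we define
$$\ell:=\mathbb E\,\Sigma_\gamma c^+,\qquad a:=-p-\ell,\qquad b:=V,\qquad W:=p+w,\qquad Z:=\Gamma .$$
Under (II) we define $W:=p+G|c|$, $\ a:=-W$, $\ b:=W$ and $Z:=\emptyset$. In both cases $-W\le a\le\varphi\le b\le W$ and $\mathbb E\,W(X_T)<\infty$ for all $T$. Moreover

2.4. $\quad W<\infty,\qquad PW<\infty,\qquad \mathbb E[W(X_m);T_Z>m]\to0 .$

Under (I) these facts follow from lemma 2. Under (II) they hold because $W$ is a potential.

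**Lemma 3.** Assume (I) or (II), and let $y$ and $q$ lie between $Ka$ and $Kb$. Then $y\le r$ on $Z$, the expectations in 2.2 converge absolutely, and $a\le u^H\le b$ for all $H$.

**Proof.** Write $\rho:=T_y\wedge H$, and assume (I) first. On $\Gamma$ we have $y\le KV\le V=r$. Hence $x=V$ on $\Gamma$, and $\rho\le\gamma$. Outside $\Gamma$ we have $\ell=c^++P\ell$, so $Ka\ge a$, while $KV=V$. Thus $y$ and $q$ lie between $a$ and $V$ outside $\Gamma$. Since $a\le s$ and $r\le V$, we obtain $a\le x\le V$ everywhere.

Because $\rho\le\gamma$, the strong Markov property gives
$$w=\mathbb E\big[w(X_\rho)+\Sigma_\rho|c|\big],\qquad V=\mathbb E\big[V(X_\rho)-\Sigma_\rho c\big],\qquad \ell=\mathbb E\big[\ell(X_\rho)+\Sigma_\rho c^+\big].$$
Also $\mathbb E\,p(X_\rho)\le p$. The first identity now yields absolute convergence, the second yields $u^H\le V$, and the third yields $u^H\ge a$.

Under (II) we have $a\le Ka\le Kb\le b$ and $|r|\le b$, so $|x|\le b$. The claim follows from $\mathbb E\big[b(X_\rho)+\Sigma_\rho|c|\big]\le b$. □

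The next lemma is the usual verification argument, adapted to conditions A and B.

**Lemma 4.** Let $W\geq 0$ and $Z$ be any function and set satisfying 2.4. Let $|z|\le W$, $z=[Kz]$, and $z=r$ on $Z$. Let $\tau$ and $\sigma$ be the entrance times of $\{z=r\}$ and $\{z=s\}$. If $\sigma$ is admissible and $z\ge-p'$ for some potential $p'$, then the game has value $z$ and saddle point $(\tau,\sigma)$.

**Proof.** From $z=[Kz]$ we get $Pz\le z+c$ on $\{z<s\}$, and $Pz\ge z+c$ on $\{z>r\}$. All expectations below exist in $(-\infty,\infty]$, because $z\ge-p'$ and $c^-$ is a charge. Let $\pi$ denote the terminal payment in $J$.

For the pair $(T,\sigma)$ put $\rho:=T\wedge\sigma$. Then $\pi\le z(X_\rho)$, and induction on $m$ gives
$$z+\mathbb E\,\Sigma_{\rho\wedge m}c\ \ge\ \mathbb E\,z(X_{\rho\wedge m})\ \ge\ \mathbb E[\pi;\rho\le m]-P^mp' .$$
For the pair $(\tau,U)$ put $\rho:=\tau\wedge U\le T_Z$. Then $\pi\ge z(X_\rho)$, and
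$$z+\mathbb E\,\Sigma_{\rho\wedge m}c\ \le\ \mathbb E\,z(X_{\rho\wedge m})\ \le\ \mathbb E[\pi;\rho\le m]+\mathbb E[W(X_m);T_Z>m].$$
Let $m\to\infty$. The payment $\pi$ is integrable, and the cost terms converge by dominated or monotone convergence. Hence $J(T,\sigma)\le z\le J(\tau,U)$. □

## 3. Policy iteration method

The first theorem takes the place of monotonicity. It does not refer to the way in which the estimates are produced.

**Theorem 1.** Let $W$ and $Z$ satisfy 2.4. For each $n$, let $y_n,q_n,\underline u_n,\overline u_n$ be real functions satisfying 2.3, with $|\underline u_n|,|\overline u_n|\le W$. Put $\underline z:=\liminf\underline u_n$ and $\overline z:=\limsup\overline u_n$. Suppose that

1) for every $i$, the upper and lower limits of $y_n(i)$ and of $q_n(i)$ lie between $K\underline z(i)$ and $K\overline z(i)$;

2) for every $i\in Z$, $\ y_n(i)\le r(i)$ for all large $n$.

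Then $\underline z=\overline z=:z$. Moreover $y_n\to Kz$, $\ q_n\to Kz$, $\ z=[Kz]$, and $z=r$ on $Z$.

**Proof.** Put $d:=\overline z-\underline z$, so that $0\le d\le2W$. We show that $d\le Pd$. Fix a state $i$.

If $y_n(i)\le r(i)$ for all large $n$, then 2.3 gives $\underline z(i)=\overline z(i)=r(i)$. If $y_n(i)\ge s(i)$ for all large $n$, then $\underline z(i)=\overline z(i)=s(i)$. In both cases $d(i)=0$.

In the remaining case $y_n(i)>r(i)$ infinitely often and $y_n(i)<s(i)$ infinitely often. By 1,
$$r(i)\le K\overline z(i),\qquad s(i)\ge K\underline z(i).$$
By 2.3 we have, for all $n$,
$$\overline u_n\le\max\{r,y_n,q_n,K\overline u_n\},\qquad \underline u_n\ge\min\{s,y_n,q_n,K\underline u_n\}.$$
Fatou's lemma gives $\limsup K\overline u_n\le K\overline z$ and $\liminf K\underline u_n\ge K\underline z$. Therefore $\overline z(i)\le K\overline z(i)$ and $\underline z(i)\ge K\underline z(i)$. Subtracting, we get $d(i)\le Pd(i)$.

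So $d\le Pd$ everywhere, and $d=0$ on $Z$ by 2. Iterating this inequality and using 2.4,
$$d\le\mathbb E[d(X_m);T_Z>m]\le2\,\mathbb E[W(X_m);T_Z>m]\to0 .$$
Hence $\underline z=\overline z=z$, and $y_n$, $q_n$, $K\underline u_n$, $K\overline u_n$ all tend to $Kz$.

If $i\notin D_{y_n}$ infinitely often, then $z(i)=\lim\,[y_n](i)=[Kz](i)$. Otherwise $r(i)\le Kz(i)\le s(i)$, and the second line of 2.3 gives $z(i)=Kz(i)=[Kz](i)$. □

We now define the method. The objects $x_n,u_n^H,\underline u_n,\overline u_n$ belong to the pair $(y_n,q_n)$ as in 2.2, and $v_n:=v_{y_n}$. A *sequence of targets* for state $i$ is a sequence

3.1. $\quad t_n(i)=-c(i)+\sum_jP(i,j)\,\xi_n(i,j),\qquad \underline u_m(j)\le\xi_n(i,j)\le\overline u_m(j),$

where $m=m_n(i,j)\le n$, and $m_n(i,j)\to\infty$ for each fixed pair $(i,j)$. So each successor $j$ may report any complete or incomplete evaluation of an earlier rule, or a mixture of such evaluations.

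An *asynchronous policy iteration from* $\varphi$ is given by $y_0=q_0=K\varphi$ and

3.2. $\quad y_{n+1}=(1-\alpha_n)y_n+\alpha_nt_n,\qquad q_{n+1}=(1-\alpha'_n)q_n+\alpha'_nt'_n .$

Here $t_n$ and $t'_n$ are sequences of targets. The step sizes $\alpha_n(i)$ and $\alpha'_n(i)$ lie in $[0,1]$, and $\sum_n\alpha_n(i)=\sum_n\alpha'_n(i)=\infty$ for each $i$. No uniformity in the states is required.

Some special cases are the following.

- With unit steps and $\xi_n(i,j)=u_n^H(j)$ in both recursions, $H=\infty$ is Howard's method, applied to both players at once. The choice $H=0$ is value iteration, and a finite constant $H$ gives modified policy iteration.
- With steps in $\{0,1\}$ and $\xi_n(i,j)=x_n(j)$ we obtain the single-state operations of [21]. Updating $y(i)$ improves the decision in $i$, and updating $q(i)$ evaluates it.

**Theorem 2.**

1) Assume (I) or (II). Then the game has a value $v$, and the entrance times of $\{v=r\}$ and $\{v=s\}$ form a saddle point. Every asynchronous policy iteration from $\varphi$ is well defined, and
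$$y_n\to Kv,\qquad q_n\to Kv,\qquad x_n\to v,\qquad v_n\to v .$$

2) Let $s\equiv\infty$ and $V<\infty$. Then C holds if and only if $y_n\to KV$ for every asynchronous policy iteration from every $\varphi$ lying between minus a potential and $V$.

**Proof.** We begin with 1. The functions $y_0=q_0$ lie between $Ka$ and $Kb$. Suppose that $y_k$ and $q_k$ do so for $k\le n$. By lemma 3 the targets $t_n$ and $t'_n$ do so too, and hence so do $y_{n+1}$ and $q_{n+1}$. Thus the iteration is well defined, $a\le\underline u_n\le\overline u_n\le b$, and $y_n\le r$ on $Z$. Lemma 1 gives 2.3.

Define $\underline z$ and $\overline z$ as in theorem 1. Since $m_n(i,j)\to\infty$, we have $\limsup_n\xi_n(i,j)\le\overline z(j)$. As $|\xi_n(i,j)|\le W(j)$, Fatou's lemma yields $\limsup t_n(i)\le K\overline z(i)$. If $L>K\overline z(i)$, then for all large $n$
$$(y_{n+1}(i)-L)^+\le(1-\alpha_n(i))\,(y_n(i)-L)^+ .$$
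Since $\sum_n\alpha_n(i)=\infty$, it follows that $\limsup y_n(i)\le L$. The lower limit, and both limits of $q_n(i)$, are treated in the same way.

So theorem 1 applies and gives a limit $z=[Kz]$ with $a\le z\le b$. Both $x_n$ and $v_n$ lie between $\underline u_n$ and $\overline u_n$, so they tend to $z$.

It remains to apply lemma 4. The time $\sigma$ is admissible because $s^+(X_\sigma)\le W(X_\sigma)$. If $c$ is a charge, then $z\ge a\ge-p-G|c|$. Otherwise $z\ge r\ge0$. Hence $z$ is the value, and 1 is proved.

In 2, the sufficiency of C is a special case of 1. Suppose that C fails, and take $\varphi=V$. This start is allowed: $V\ge-G|c|$ if $c$ is a charge, and $V\ge0$ otherwise. Also $P|V|<\infty$, by 1.1 and condition A.

Now $x_0=V$ and $D_{y_0}=S\setminus\Gamma$, so $v_0$ is the return of $\gamma$. Since $\gamma$ is not optimal, $v_0(i)<V(i)$ for some $i\notin\Gamma$. For this state
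$$Kv_0(i)=v_0(i)<V(i)=KV(i).$$
Use unit steps and the same targets in both recursions. For even $n$ take $\xi_n(\cdot,j)=v_n(j)$, and for odd $n$ take $\xi_n(\cdot,j)=x_{n-1}(j)$. Then $y_n$ alternates between $KV$ and $Kv_0$, so it does not converge. (The value $-\infty$ may occur in $Kv_0$. This is harmless, as the odd iterates are never used.) □

The necessity in 2 concerns the class 3.2 as a whole. It does not say that each single method fails without C.

**Corollary 1.** Assume C. Let $p$ be a potential, $s\ge-p$ and $-p\le\varphi\le V$. Then Howard's method, started from $\varphi$ and improving both players simultaneously, produces returns that converge to the value of the game.

For $s\equiv\infty$ this contains 1.3. If $c$ is a charge, take $\varphi=v_{n_0}$ and $p=G|c|$. Otherwise take $\varphi=v_0\ge r\ge0$ and $p=0$. The corollary does not require $\varphi\ge r$.

**Counterexamples.**

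1) *Neither bound on $\varphi$ in (I) can be omitted.* Take a single state, with $c=0$ and $s=\infty$. If $r=\varphi=-1$, then $V=0$ but $y_n\equiv-1$ (compare the first counterexample in [7]). If $r=1$, $\varphi=2$ and $H=0$ is used, then $V=1$ but $y_n\equiv2$.

2) *In (I), assumption C cannot be replaced by the existence of a saddle point.* Let $S=\{1,2,\dots\}$, $P(i,i+1)=1$, $c=0$, and
$$r(i)=4-\tfrac1i,\quad s(i)=\infty\quad(i\text{ even}),\qquad r(i)=0,\quad s(i)=1+\tfrac1i\quad(i\text{ odd}).$$
Here $V\equiv4$ is not attained. By lemma 4, with $Z$ the even states and $W\equiv4$, the game has a saddle point. Its value is $r$ in even states and $s$ in odd states.

Start Howard's method from $\varphi\equiv1$. The first rule stops exactly in the even states. Then $y_1(i)=r(i+2)>r(i)$ for even $i$, and $y_1(i)=r(i+1)>s(i)$ for odd $i$. So the second rule stops exactly in the odd states, with payment $s$. Next, $y_2(i)=s(i+1)<r(i)$ for even $i$, and $0<y_2(i)=s(i+2)<s(i)$ for odd $i$. This is the first rule again, so the method cycles.

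## 4. An application

We now replace the expectations by simulated returns, so that $P$ need not be known. Simulation errors can carry $y_n$ outside the bounds of lemma 3, and we therefore work directly with theorem 1.

**Definition of the sampling process**

In round $n$ the rule of $y_n$ is held fixed, and each state is sampled at most once. A *sample* for state $i$ with horizon $h\in\{1,2,\dots,\infty\}$ is a path from $i$, followed up to time $T'\wedge h$, where $T':=T'_{y_n}$. Its return is

4.1. $\quad R:=[y_n](X_{T'})\,1_{\{T'\le h\}}-\Sigma_{T'\wedge h}\,c .$

For a fixed state $i$, let $n_l$, $h_l$ and $R_l$ be the round, the horizon and the return of its $l$-th sample. For each $i$ we assume the following.

4.2. Almost surely $i$ is sampled infinitely often, and $h_l\to\infty$.

4.3. There are $\sigma$-fields $\mathcal G_1\subset\mathcal G_2\subset\cdots$ such that $n_l$, $y_{n_l}$, $h_l$ and the first $l-1$ samples for $i$ are $\mathcal G_l$-measurable, and the $l$-th path has conditional law $\mathbb P_i$ given $\mathcal G_l$.

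The states to be sampled may thus be chosen in the light of all earlier observations. Paths for different states may overlap. For instance, the part of an episode after its first visit to $i$ may serve as a sample for $i$.

The real function $y_0$ is given, and $y_n(i)=y_0(i)$ until $i$ has been sampled. If $i$ has been sampled $N\ge1$ times before round $n$, then

4.4. $\quad y_n(i):=\dfrac{R_1+\dots+R_N}{N}-\eta_N .$

Here $\eta_N=0$ unless stated otherwise. This is the method of Monte Carlo exploring starts [15], with the stopping payments regarded as known. We need the following form of Kolmogorov's strong law.

**Lemma 5.** Let $R_l$ be any $\mathcal G_{l+1}$-measurable variables with $\mathbb P(|R_l|>t\mid\mathcal G_l)\le\mathbb P(Y>t)$ for all $t\ge0$, where $Y\ge0$ is integrable. Put
$$M_N:=\sum_{l\le N}\big(R_l-\mathbb E[R_l\mid\mathcal G_l]\big).$$
Then $M_N/N\to0$ almost surely. If $Y$ is square integrable, then $M_N/N^{2/3}\to0$ almost surely.

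**Proof.** Let $R'_l:=\max\{-l,\min\{R_l,l\}\}$. Then
$$\sum_l\mathbb P(R_l\ne R'_l)<\infty,\qquad \big|\mathbb E[R_l-R'_l\mid\mathcal G_l]\big|\le\mathbb E(Y-l)^+\to0,$$
and $\sum_l l^{-2}\,\mathbb E(R'_l)^2\le\sum_l l^{-2}\,\mathbb E(Y\wedge l)^2<\infty$. The first claim follows from the Borel–Cantelli lemma, the convergence of $L^2$-bounded martingales and Kronecker's lemma. For the second claim apply the last two without truncation, using $\sum_l l^{-4/3}<\infty$. □

Let $g:=\max\{|r|,|s|\}$ where $s<\infty$, and $g:=|r|$ elsewhere. Put
$$Y_m:=\sup_{k\ge m}g(X_k)+\sum_{k\ge m}|c(X_k)| .$$

**Theorem 3.** Assume 4.2, 4.3 and one of the following.

1) $\mathbb E\,Y_0<\infty$, and $g(X_k)\to0$ almost surely under every $\mathbb P_i$.

2) $s\equiv\infty$, $r\ge0$, C holds, and either

 a) $\mathbb E\,Y_0<\infty$ and $r>KV$ on $\Gamma$, or

 b) $\mathbb E\,Y_0^2<\infty$ and $\eta_N=N^{-1/3}$.

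3) $0\le r\le M$, $y_0\le M$ and $c\ge\delta>0$ for constants $M$ and $\delta$, and all horizons are finite. Moreover $S$ is finite, or the chain is a walk on the integers with steps in $\{-1,0,1\}$.

Then the game has a value $v$, and almost surely $y_n\to Kv$, $\ [y_n]\to v$ and $v_n:=v_{y_n}\to v$.

**Proof.** Lemma 5 is used countably many times, so a single null set can be discarded. In each case we first find a set $Z$ satisfying hypothesis 2 of theorem 1, and then verify hypothesis 1.

*Cases 1 and 2.* Here $c$ is a charge. Every return 4.1 is bounded in absolute value by $Y_0$, evaluated on its path, so lemma 5 applies. Write $\mu_l:=\mathbb E[R_l\mid\mathcal G_l]$.

In case 1 take $Z:=\emptyset$. In case 2 take $Z:=\Gamma$. There $r\ge0$, so 4.1 is at most $r(X_\rho)-\Sigma_\rho c$ with $\rho=T'\wedge h\ge1$. Hence $\mu_l\le KV(i)$. Let $i\in\Gamma$. Under a), lemma 5 gives $\limsup y_n(i)\le KV(i)<r(i)$. Under b) it gives
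$$y_n(i)\le r(i)+o(N^{-1/3})-N^{-1/3}.$$
Either way $y_n(i)\le r(i)$ for all large $n$.

In both cases $Y_m\downarrow0$ almost surely on $\{T_Z=\infty\}$; in case 2 this follows from lemma 2. By the Markov property the same holds on $\{T'_Z=\infty\}$. Put $W:=\mathbb E\,Y_0$. Then $PW\le W$, $\ |v_n|\le W$, and
$$\mathbb E[W(X_m);T_Z>m]=\mathbb E[Y_m;T_Z>m]\to0 .$$
So 2.4 holds. Relation 2.3 holds with $q_n:=y_n$ and $\underline u_n:=\overline u_n:=v_n$, because $v_n=Kv_n$ on $D_{y_n}$.

Fix a state $i$ and a realization of the sampling process. If $h_l\ge m$, then
$$|\mu_l-Kv_{n_l}(i)|\le\mathbb E_i\big[Y_m;\ T'_{y_{n_l}}>m\big],$$
where $y_{n_l}$ is held fixed in the expectation. On any fixed path with $T'_Z\le m$ we have $T'_{y_n}\le m$ for all large $n$. So the upper limit in $l$ of the right side is at most $\mathbb E_i[Y_m;T'_Z>m]$, which tends to $0$ as $m\to\infty$. Thus $\mu_l-Kv_{n_l}(i)\to0$, and lemma 5 gives

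4.5. $\quad y_n(i)-\dfrac1N\displaystyle\sum_{l\le N}Kv_{n_l}(i)\to0 .$

Together with Fatou's lemma, this is hypothesis 1 of theorem 1. We obtain $v_n\to z$ and $y_n\to Kz$, with $z=[Kz]$.

In case 1, $W$ is a potential and $z\ge-W$. In case 2, $z\ge r\ge0$. In both cases $s^+(X_\sigma)\le Y_0$, so $\sigma$ is admissible. Lemma 4 identifies $z$ as the value.

*Case 3.* A rule may now have return $-\infty$, so we first bound the estimates from above. By induction all returns and all $y_n$ are at most $M$, and $0\le[y_n]\le M$. Define
$$b_0:=M,\qquad b_{k+1}:=\max\{r,\,Pb_k-\delta\}.$$
These functions decrease to a function $b_\infty=\max\{r,Pb_\infty-\delta\}$ with values in $[0,M]$. Let $Z:=\{r>Pb_\infty-\delta\}$. Outside $Z$ we have $b_\infty=Pb_\infty-\delta$, so optional stopping gives

4.6. $\quad\mathbb E\,T_Z\le M/\delta .$

Define $\psi_{n,0}:=M$. Let $\psi_{n,k+1}$ equal $P\psi_{n,k}-\delta$ on $D_{y_n}$ and $[y_n]$ elsewhere. For a path from $i$ in round $n$ put
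$$\hat R:=\begin{cases}[y_n](X_{T'})-\delta T'&\text{if }T'\le k,\\ M-\delta(k+1)&\text{otherwise.}\end{cases}$$
For fixed $k$ this variable is bounded uniformly in $n$, and its conditional mean is $P\psi_{n,k}(i)-\delta$. If $h>k$, it is determined by the sample and $R\le\hat R$. Lemma 5, applied to $\hat R_l1_{\{h_l>k\}}$, gives
$$\limsup_ny_n\le\limsup_nP\psi_{n,k}-\delta .$$

We claim that $\limsup_n\psi_{n,k}\le b_k$. This is clear for $k=0$. If it holds for $k$, then $\limsup_nP\psi_{n,k}\le Pb_k$ by Fatou's lemma, so $\limsup y_n\le Pb_k-\delta$. Since $\psi_{n,k+1}\le\max\{r,y_n,P\psi_{n,k}-\delta\}$, the claim holds for $k+1$. Letting $k\to\infty$ we find
$$\limsup y_n\le Pb_\infty-\delta<r\quad\text{on }Z .$$

Let $F_i$ be the set of states that can be visited from $i$ up to and including time $T'_Z$. This set is finite. For the walk this holds because, by 4.6, every integer is within distance $M/\delta$ of $Z$, and the walk cannot jump over a point. Hence $Y:=M+\Sigma_{T'_Z}c$ is $\mathbb P_i$-integrable, and $W:=M+\mathbb E\,\Sigma_{T_Z}c$ satisfies 2.4.

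Let $\tilde y_n:=\min\{y_n,r\}$ on $Z$ and $\tilde y_n:=y_n$ elsewhere, and put $\tilde v_n:=v_{\tilde y_n}$. Then $|\tilde v_n|\le W$ and $\tilde v_n\le M$. For each $i$ and all large $n$ we have $\tilde y_n=y_n$ on $F_i$, and therefore $\tilde v_n(i)=v_n(i)$.

Let $A_l\in\mathcal G_l$ be the event that $\tilde y_{n_l}=y_{n_l}$ on $F_i$. It occurs for all large $l$. On $A_l$ the return $R_l$ is bounded in absolute value by $Y$, evaluated on its path, and
$$\big|\mathbb E[R_l1_{A_l}\mid\mathcal G_l]-K\tilde v_{n_l}(i)\big|\le\mathbb E_i[Y;T'_Z>h_l]\to0 .$$
Lemma 5, applied to $R_l1_{A_l}$, yields 4.5 for $\tilde y_n$ and $\tilde v_n$. So theorem 1 applies to these functions as before. The limit satisfies $0\le r\le z\le M$, and lemma 4 identifies it as the value. □

Case 1 contains all discounted games with bounded $g$ and $c$. Case 2 shows that assumption C remains sufficient under simulation, given a nonnegative reward and the stated moments; the correction in b) serves only to resolve ties. Case 3 contains the random walks of [7], section 4, without the structural assumption 4.4 made there, and with an arbitrary opponent.

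**Counterexample.** *The restriction on the chain in case 3 cannot be omitted.* Let $S=\{0,1,2,\dots\}$, with $P(0,k)=2^{-k}$ and $P(k,k)=1$ for $k\ge1$. Take $r\equiv0$, $c\equiv1$, $s\equiv\infty$, $y_0\equiv1$ and $h_l=l^2$.

In stage $k$, sample state $0$ until its path enters a state that has never been sampled, and then sample each of $1,\dots,k$ once. Every stage ends almost surely. If the last sample for $0$ in a stage is its $l$-th, the return is $-l^2$. All returns are negative, so at that moment $y_n(0)\le-l$. Hence $\liminf y_n(0)=-\infty$, although C holds.

**Computational aspects**

Only one average and one counter have to be stored for each sampled state. The following version has $h_l=l$, so every episode is finite. By theorem 3 it converges almost surely in cases 1, 2a and 3, provided that step 2 selects every state infinitely often.

**Algorithm**

1. Set $y:=r$ and $N:=0$.
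2. Select a state $i$ and set $N(i):=N(i)+1$.
3. Simulate a new path from $i$ and compute $R$ from 4.1, with the current $y$ and $h=N(i)$.
4. Set $y(i):=y(i)+(R-y(i))/N(i)$ and return to 2.

At any moment $[y]$ is the estimate of the value, and $D_y$ is the estimate of the set where the process should go on.

## Literature

[1] BARLES, G., SOUGANIDIS, P.E.; Convergence of approximation schemes for fully nonlinear second order equations. Asymptotic Anal. 4 (1991).

[2] BERTSEKAS, D.P., TSITSIKLIS, J.N.; Neuro-dynamic programming. Athena Scientific (1996).

[3] BERTSEKAS, D.P., YU, H.; Q-learning and enhanced policy iteration in discounted dynamic programming. Math. Oper. Res. 37 (2012).

[4] BOKANOWSKI, O., MAROSO, S., ZIDANI, H.; Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. 47 (2009).

[5] CHRISTENSEN, S., IRLE, A., LEMBURG, J.P.; Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443 (2021).

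[6] DYNKIN, E.B.; Game variant of a problem on optimal stopping. Soviet Math. Dokl. 10 (1969).

[7] VAN HEE, K.M.; The policy iteration method for the optimal stopping of a Markov chain with an application.

[8] HOWARD, R.A.; Dynamic programming and Markov processes. Technology Press (1960).

[9] IRLE, A.; A forward algorithm for solving optimal stopping problems. J. Appl. Probab. 43 (2006).

[10] LE, N.-T.; A forward algorithm for a class of Markov zero-sum stopping games. arXiv:2602.01944 (2026).

[11] LIU, J.; On the convergence of reinforcement learning with Monte Carlo exploring starts. Automatica 129 (2021).

[12] MICLO, L., VILLENEUVE, S.; On the forward algorithm for stopping problems on continuous-time Markov chains. J. Appl. Probab. 58 (2021).

[13] PENG, C., STACHURSKI, J., YANG, J.; Dynamic programming without contractivity. arXiv:2606.12777 (2026).

[14] POLLATSCHEK, M.A., AVI-ITZHAK, B.; Algorithms for stochastic games with geometrical interpretation. Management Sci. 15 (1969).

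[15] SUTTON, R.S., BARTO, A.G.; Reinforcement learning: an introduction. Second edition, MIT Press (2018).

[16] TSITSIKLIS, J.N.; On the convergence of optimistic policy iteration. J. Mach. Learn. Res. 3 (2002).

[17] TSITSIKLIS, J.N., VAN ROY, B.; Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. IEEE Trans. Automat. Control 44 (1999).

[18] VAN DER WAL, J.; Discounted Markov games: generalized policy iteration method. J. Optim. Theory Appl. 25 (1978).

[19] WANG, C., YUAN, S., SHAO, K., ROSS, K.; On the convergence of the Monte Carlo exploring starts algorithm for reinforcement learning. International Conference on Learning Representations (2022).

[20] WESSELS, J.; Stopping times and Markov programming. Transactions of the Seventh Prague Conference (1977).

[21] WILLIAMS, R.J., BAIRD, L.C.; Analysis of some incremental variants of policy iteration. Report NU-CCS-93-11, Northeastern University (1993).
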